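# Black-Box Optimization of Functions with Bounded Treewidth in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional black-box functions are usually optimized under one of two assumptions: only a few unknown directions matter, or the given coordinates interact sparsely. We study a common generalization. The function may vary in all $d$ directions, but its interaction graph has treewidth less than $m$ in some *unknown* basis. We give an algorithm that finds an $\varepsilon$-optimal point of such a Lipschitz function with $(d/\varepsilon)^{O(m)}$ noisy evaluations and arithmetic operations. It works on the Euclidean ball when the hidden basis is orthonormal, and on the whole space, for any hidden basis, when the near-optimal set is bounded. The basis need not be identifiable, and no separation or higher smoothness is assumed. Up to the constant in the exponent, the cost is optimal and matches that of dynamic programming with a known basis and graph.

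## 1 INTRODUCTION AND MOTIVATION

Optimistic algorithms such as SOO (Munos, 2011) and SequOOL (Bartlett et al., 2019) search a hierarchical partition of the domain. For a Lipschitz function of $d$ variables, $n$ evaluations give simple regret of order about $n^{-1/d}$. Sunkara and Tripathy (2025) proposed to learn the orientation of the partition. For a multi-index function $g(Ax)$ with $m$ relevant directions, they estimate the row space of $A$ and search inside it. They point out that little is gained when the objective varies in every direction.

An objective of that kind can still be easy in the right coordinates. The Rosenbrock function, for example, is a sum of terms that each involve two consecutive variables. Dynamic programming optimizes it by partitioning only two variables at a time, and the same method works whenever the interaction graph has small treewidth. After a rotation, however, every variable interacts with every other one. We ask whether this structure can still be exploited when only function values are available.

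There are two obstacles. First, the hidden basis is generally not determined by the function, so recovering it cannot be the first step. Second, treewidth is destroyed by arbitrarily small errors in a basis, and repeated approximate splitting can amplify such errors exponentially.

Our contributions are as follows.

- We give a polynomial-time algorithm for global optimization under bounded treewidth in an unknown basis (Theorem 4.6). It covers a larger class, which includes multi-index functions.
- We extract a short list of directions that certifies all interactions of the function, without identifying its terms (Lemma 4.2).
- We arrange inexact directions in a tree of width $O(m)$, using only inverse-polynomial precision (Lemma 4.4).
- We show that the exponent must be linear in $m$, that evaluations outside the ball are necessary, and that two natural extensions are NP-hard (Proposition 4.8).

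| Method | Structure | Coordinates | Simple regret |
|---|---|---|---|
| SequOOL | none | fixed | $\tilde O(n^{-1/d})$ |
| Sunkara and Tripathy | $m$ relevant directions | learned | $\tilde O(n^{-\beta/d})$ |
| Dynamic programming | treewidth $<m$ | known | $n^{-\Omega(1/m)}$ |
| This paper | treewidth $<m$ | unknown | $n^{-\Omega(1/m)}$ |

*Table 1. Rates for Lipschitz functions, with $\beta=1+\frac{d-m}{2m-1}$. The last two rows hold once $n\ge (2d)^{O(m)}$, and there $n$ also bounds the running time.*

**Related works.** Random embeddings (Wang et al., 2016; Qian and Yu, 2016) and subspace estimation (Fornasier et al., 2012) handle a single multi-index term. Sparse interactions in the *given* coordinates are exploited by dynamic and linear programming (Bertelè and Brioschi, 1972; Bienstock and Muñoz, 2018), by additive Bayesian optimization (Kandasamy et al., 2015; Rolland et al., 2018), and by recent derivative-free methods (Bonandin et al., 2026; Fasiku and Tang, 2026). Li et al. (2016) fit a linear map followed by disjoint groups of variables.

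Two lines of work on learning are closest to ours. The first uses Hessians. Fornasier et al. (2021) identify independent ridge directions from rank-one matrices in the span of the Hessians, under nondegeneracy conditions. Ba et al. (2024) seek a sparsifying rotation by block diagonalization and nonconvex optimization. The second line uses the Fourier support of ridge functions (Eldan and Shamir, 2016). Liu (2025) learns sums of one-dimensional ridge functions with separated directions in polynomial time. We borrow his use of distant queries, and his observation that linear parts need separate treatment. Isolating frequencies by filtering is standard in sparse Fourier transforms (Hassanieh et al., 2012; Kalavasis et al., 2026). To our knowledge, no polynomial-time optimization guarantee was known even for a rotated chain $\sum_i g_i(z_i,z_{i+1})$.

Our tree construction adapts the splitting argument of Oum and Seymour (2006) to inexact real data. It uses maximal-volume pivots (Goreinov and Tyrtyshnikov, 2001) and a description of low-rank cuts by directed graphs, as in Bojańczyk et al. (2025). Cunningham and Geelen (2007) used dynamic programming on a branch decomposition of a known matrix.

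## 2 PROBLEM SETUP & TREE-STRUCTURED MULTI-INDEX FUNCTIONS

Let $f:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz in the Euclidean norm. An evaluation at any $x\in\mathbb R^d$ returns $f(x)$ plus independent noise of mean zero and variance at most one. The simple regret of an output $\hat x\in\mathcal X$ is $f^*-f(\hat x)$, where $f^*=\sup_{\mathcal X}f$.

We count operations on real numbers. Elementary functions and draws from explicit one-dimensional laws have unit cost, and singular value decompositions have polynomial cost.

We consider functions of the form
$$f(x)=\sum_{t=1}^K g_t(A_tx),\qquad A_t\in\mathbb R^{m\times d},\quad 1\le m\le d, \tag{1}$$
with arbitrary unknown $g_t$ and $A_t$. For $S\subseteq[K]$, let $A_S$ stack the matrices $A_t$ with $t\in S$, and let $E_S$ be its row space. Put $E=E_{[K]}$ and $\Sigma=\bigcup_tE_{\{t\}}$.

A *tree on a finite set* is a rooted binary tree whose leaves are the elements of the set. We identify each node with the set of leaves below it.

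**Definition 2.1.** A representation (1) has *linear width at most $m$* if there is a tree on $[K]$ with $\dim(E_S\cap E_{S^c})\le m$ at every node $S$. It has *Euclidean width at most $m$* if there is a tree with $\operatorname{rank}(A_SA_{S^c}^\top)\le m$ at every node.

**Proposition 2.2.** *Let $f(x)=g(Ux)$ with $U$ invertible. Suppose $g$ is a sum of terms, each depending only on the variables in a clique of a graph of treewidth less than $m$. Then $f$ has linear width at most $m$, with $K\le d$. If $U$ is orthogonal, it has Euclidean width at most $m$.*

**Example 2.3.** A multi-index function is the case $K=1$.

**Example 2.4.** Clip each variable of the Rastrigin, Styblinski–Tang or Rosenbrock function to its usual interval, rescale, and rotate. The result is Lipschitz and has Euclidean width at most $1$, $1$ or $2$, respectively.

**Example 2.5.** The function $\sum_i g_i(x_1+\dots+x_i)$ has Euclidean width at most $1$, although its interaction graph may be complete. Take the tree whose internal nodes are the prefixes of $[d]$.

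**Assumption 2.6.** One of the following settings holds, and the algorithm knows which.

- **(I) Ball.** $\mathcal X$ is the Euclidean unit ball, and $f$ has Euclidean width at most $m$. We put $\mu=1$.
- **(II) Unconstrained.** $\mathcal X=\mathbb R^d$, $f^*<\infty$, and $f$ has linear width at most $m$. For some $\mu>0$, we have $f(x)\le f^*-\mu$ whenever $x\in E$ and $\|x\|>1$.

The last condition says that near-optimal points are bounded, apart from directions that no term sees. Neither setting restricts the condition numbers of the $A_t$ or the angles between their row spaces.

## 3 PROPOSED ALGORITHMS FOR BLACK-BOX OPTIMIZATION

The method has three stages. Its parameters are $m$ and an integer
$$N\ge\max\{N_0,d,K,1/\mu\}, \tag{2}$$
where $N_0$ is a large absolute constant. We may assume $f(0)=0$, by subtracting a fresh evaluation at the origin from every evaluation. To *estimate* a quantity means to average independent unbiased samples of it. The exponents below are chosen to be easy to check and are not optimized.

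**Learning directions.** Put
$$M=N^2,\quad J=4N^{313},\quad \delta=N^{-300},\quad H=N^{309},\quad q=\lceil1000m\log_2N\rceil,\quad \theta=4^{-q}H.$$
Let $Y_0$ and the coordinates of $Y\in\mathbb R^{2m}$ be independent with density
$$p(t)=\frac3{4\pi}\Big(\frac{\sin(t/2)}{t/2}\Big)^4.$$
Given $Q\in\mathbb R^{d\times2m}$, define the filtered pieces
$$f_j(x)=\mathbb E\big[f(x+N^{-7}JQY)\,e^{-\mathrm i\langle j,Y\rangle}\big],\qquad j\in\mathbb Z^{2m},\quad\|j\|_\infty\le2J-2 .$$
For a random $Q$, the frequencies of each piece lie in a single tiny cluster.

> **Algorithm 1. Obtaining directions**
>
> 1. Draw $Q$ with independent standard normal entries.
> 2. Draw $N^4$ independent test points $\ell y$, where $\ell$ is uniform on $[q]$ and $y$ is uniform on $[-N^{200},N^{200}]^d$.
> 3. If $\|j\|_\infty\le1$, call $j$ *heavy* and put $\hat\omega_j=0$.
> 4. For every other $j$, estimate $f_j$ at all test points to within $\theta/100$. If all estimates have modulus below $\theta/2$, call $j$ *light*. Otherwise call $j$ heavy, and pick a test point $\xi$ whose estimate has modulus at least $\theta/2$.
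> 5. For each heavy $j$ from step 4 and each $i\in[d]$, estimate
> $$\psi_\nu=\mathbb E\big[f_j(\xi+Y_0e_i/\delta)\,e^{-\mathrm i\nu Y_0}\big],\qquad \nu\in\mathbb Z,\quad|\nu|\le J,$$
> to within $\theta/100$. Put $(\hat\omega_j)_i=\delta\nu$ for the $\nu$ with the largest estimated modulus.
> 6. Choose a spanner (Fact A.4) of the matrices $\hat\omega_j\hat\omega_j^\top$ with $j$ heavy. Return the $d\times M$ matrix $W$ whose columns $w_l$ are the chosen vectors $N^{-14}\hat\omega_j$, followed by zero columns.

The spanner has at most $d(d+1)/2<M$ members, so the last column of $W$ is zero.

**Learning a tree.** The second stage chooses coordinates $x=V\alpha$ with $\alpha\in[-1,1]^M$. The matrix $G=W^\top V$ is symmetric and describes how these coordinates interact. For disjoint $S,T\subseteq[M]$, put
$$\lambda(S,T)=\log_N\det\big(\mathrm{Id}+N^{500}G_{S,T}G_{S,T}^\top\big),\qquad \lambda(S)=\lambda(S,S^c).$$
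This is a smoothed substitute for rank. Also put $\sigma=N^{-46}$, $\tau=N^{-252}$ and $\Lambda=600(m+1)$.

We need a subroutine $\mathrm{Cut}(y)$, whose input is a probability vector on $[M]$. It runs through all $I,I'\subseteq[M]$ with $0\le|I|=|I'|\le m+1$ and $G_{I,I'}$ invertible. For each pair it forms
$$R=G-G_{[M],I'}\,G_{I,I'}^{-1}\,G_{I,[M]}$$
and the directed graph with an arc $l\to l'$ whenever $|R_{ll'}|>\tau$. It orders the strongly connected components so that no arc leads from an earlier component to a later one. As soon as a union $Z$ of initial components has $y(Z)\in[1/6,5/6]$, it returns $Z$.

> **Algorithm 2. Obtaining coordinates and a tree**
>
> 1. *In setting I:* let $z_1,\dots,z_{d_0}$ be an orthonormal basis of eigenvectors of $WW^\top$ for the eigenvalues at most $\sigma^2$. Let $v_i$ estimate $(f(z_i)-f(-z_i))/2$ to within $N^{-4}$, and put $v=\sum_iv_iz_i$. Replace the last column of $W$ by $u=v/\|v\|$, with $u=0$ if $v=0$. Put $V=W/\sigma$.
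>
>    *In setting II:* obtain $W_1$ from $W$ by setting the singular values at most $\sigma$ to zero. Put $V=(W_1^\top)^+$.
> 2. Starting from $[M]$, split each set $S$ with $|S|>1$ as follows.
>    - If $\lambda(S)\le6\Lambda$, split off any one element.
>    - Otherwise list $S^c$ as $l_1,l_2,\dots$. Put $y=0$ on $S$ and
>    $$y_{l_i}=\frac{\lambda(\{l_1,\dots,l_i\},S)-\lambda(\{l_1,\dots,l_{i-1}\},S)}{\lambda(S)}.$$
>    With $Z=\mathrm{Cut}(y)$, split $S$ into $S\cap Z$ and $S\setminus Z$.

**Optimizing on the tree.** Put $\Phi(\alpha)=f(V\alpha)$ and $h=N^{-110}$. At each node $S$, the last stage keeps a list $\mathcal L_S\subseteq[-1,1]^S$ of partial solutions. It compares them by evaluating $f$ itself, so it never fits the terms $g_t$.

> **Algorithm 3. Dynamic programming on the learned tree**
>
> 1. At each leaf, use the list $h\mathbb Z\cap[-1,1]$.
> 2. At each internal node $S$, from the bottom up:
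>    - The *candidates* are all concatenations $\beta$ of one entry from each child's list.
>    - Let the $r$ rows of $P$ and $P'$ be the left and right singular vectors of $G_{S,S^c}$ with singular values above $N^{-200}$.
>    - The *cell* of $\beta$ is $(\lfloor P\beta/h\rfloor,\lfloor\beta^\top G_{S,S}\beta/h\rfloor)$. The *contexts* are the vectors $\chi=P'^\top c$ with $c\in h\mathbb Z^r\cap[-N,N]^r$.
>    - Estimate every $\Phi(\beta,\chi)$ to within $N^{-4}$. For each occupied cell and each context, keep the candidate in that cell with the best estimate.
> 3. For each $\alpha$ in the root list, project $V\alpha$ onto $\mathcal X$ and estimate $f$ there to within $N^{-4}$. Return the point with the best estimate.

## 4 THEORETICAL ANALYSIS

We analyze the three stages in order. Complete proofs are in Appendix B. Write $\Delta_au(x)=u(x+a)-u(x)$, and let
$$\Sigma_j=\{\omega\in\Sigma:\|N^{-7}JQ^\top\omega-j\|_\infty\le2\}.$$

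**Lemma 4.1.** *Algorithm 1 costs $N^{O(m)}$. With probability at least $1-8N^{-2}$, the following hold.*

*(a) There are $c_j\in[0,1]$ such that $F=\sum_jc_jf_j$ is $1$-Lipschitz and $\|F-f\|_\infty\le2N^{-5}$. The spectrum of $f_j$ lies in $\Sigma_j$.*

*(b) If $j$ is heavy, then $\Sigma_j\ne\emptyset$. Every $\omega\in\Sigma_j$ satisfies $\|\omega\|\le2N^{13}$ and $\|\omega-\hat\omega_j\|\le N^{-299}$.*

*(c) If $j$ is light, then $|f_j|\le H$ everywhere, and $|f_j(x)|\le2^{1-q}H$ for $\|x\|\le N^{108}$.*

*Proof sketch.* A random projection to $2m$ dimensions is stably injective on $\Sigma$. Filtering along $2m$ directions therefore confines all $d$ coordinates of the frequency. ∎

The remaining lemmas assume this event, and that all estimates in Algorithms 2 and 3 have the stated accuracy. The next lemma takes the place of recovering the basis.

**Lemma 4.2.** *The columns of the matrix $W$ returned by Algorithm 1 have norm at most one. Moreover:*

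*(a) Some matrix $\bar W$, whose columns lie in $\Sigma$ and have norm at most one, satisfies $\|W-\bar W\|\le N^{-312}$.*

*(b) Let $1\le B\le N^{49}$ and $\|x\|,\|a\|,\|b\|\le B$. If $|\langle w_l,a\rangle\langle w_l,b\rangle|\le N^{-45}B^{-2}$ for every $l$, then $|\Delta_a\Delta_bf(x)|\le N^{-4}$.*

*Proof sketch.* The hypothesis is linear in $w_lw_l^\top$, so it passes from the spanner to all heavy frequencies. Each of them is nearly orthogonal to $a$ or to $b$, and two high-pass filters remove them all. ∎

**Lemma 4.3.** *In both settings, $G$ is symmetric, $\|V\|\le N^{47}$ and $\|G\|\le N^{48}$. Moreover:*

*(a) Some $\alpha^*\in[-1,1]^M$ has $V\alpha^*\in\mathcal X$ and $\Phi(\alpha^*)\ge f^*-8N^{-3}$.*

*(b) There is a matrix $\bar G$ with $\|G-\bar G\|\le N^{-255}$ and the following property. For each probability vector $y$ with entries at most $1/3$, some $Z$ has $y(Z)\in[1/3,2/3]$ and $\operatorname{rank}\bar G_{Z,Z^c}\le m+1$.*

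*Proof sketch.* In setting I, $f$ is nearly affine along the directions that $W$ misses. In setting II, $W$ misses no direction of $E$, and whitening turns intersection dimensions into ranks. ∎

**Lemma 4.4.** *Algorithm 2 builds a tree on $[M]$ at cost $N^{O(m)}$. At every node $S$, at most $42(m+1)$ singular values of $G_{S,S^c}$ exceed $N^{-200}$.*

*Proof sketch.* The function $\lambda$ is exactly submodular, even for inexact directions. This lets us maintain $\lambda(S)\le7\Lambda$ without accumulating errors. ∎

**Lemma 4.5.** *Algorithm 3 costs $N^{O(m)}$. For every $\alpha\in[-1,1]^M$, its root list contains an $\alpha'$ with*
$$\Phi(\alpha')\ge\Phi(\alpha)-8N^{-2},\qquad \alpha'^\top G\alpha'\le\alpha^\top G\alpha+8\sigma N^{-2}.$$

*Proof sketch.* By Lemma 4.2, the comparison of two candidates in the same cell depends on the other coordinates essentially only through the context. ∎

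**Theorem 4.6.** *There are absolute constants $C$ and $N_0$ with the following property. Under Assumption 2.6 and (2), Algorithms 1–3 use at most $N^{Cm}$ evaluations and operations. With probability at least $1-1/N$, they return $\hat x\in\mathcal X$ with*
$$f^*-f(\hat x)\le1/N.$$
*In particular, let $0<\varepsilon\le1/2$, and let $f$ have treewidth less than $m$ in an unknown basis. Regret $\varepsilon$ is attained at cost $(d/\varepsilon)^{O(m)}$ in each of these cases:*

- *on the unit ball, if the basis is orthonormal;*
- *on $\mathbb R^d$, for any basis, if $f$ is bounded above and all its $\varepsilon$-optimal points lie in the unit ball.*

The structural parameters need not be known.

**Corollary 4.7.** *There are an absolute constant $c>0$ and an algorithm that knows only $d$, the setting and a budget $n$, with the following guarantee. If $n\ge(2\max\{N_0,d,K,1/\mu\})^{m/c}$, it uses at most $n$ evaluations and operations, and its regret is $O(n^{-c/m})$ with probability $1-O(n^{-c/m})$.*

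Standard constructions show the limits of such a theorem. Part (b) below is the familiar obstruction for ridge functions (see Mayer et al., 2015).

**Proposition 4.8.**

*(a) Let $\varepsilon\le1/8$. In either setting, attaining regret $\varepsilon$ with probability $1/2$ requires at least $\frac12(8\varepsilon)^{-m}-1$ evaluations. This holds without noise, for $K=1$ and known $A_1$.*

*(b) In setting I with $K=m=1$, suppose all evaluations have norm at most $\rho$, where $\rho\ge1$. Attaining regret below $1/2$ with probability $1/2$ requires at least $\frac12e^{d/(8\rho^2)}-1$ evaluations.*

*(c) Maximization to inverse-polynomial accuracy is NP-hard on the ball for linear width $1$. It is also NP-hard on the cube for Euclidean width $1$.*

## 5 DISCUSSION AND CONCLUSION

Learned coordinates can remove the exponential dependence on dimension even when every direction matters. It is enough that the directions can be arranged in a tree with few interactions across each split. The tree that we learn need not resemble the hidden one.

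The result has limitations. The constant $C$ is large, so the algorithm is not practical, and we report no experiments. For a single multi-index term, specialized methods have better exponents. The Lipschitz bound and the representation (1) must hold on all of $\mathbb R^d$, and we evaluate much farther from the origin than Proposition 4.8(b) requires.

Two questions remain open. Can the cost be reduced to $\mathrm{poly}(d,K)\,\varepsilon^{-m}$ for noiseless evaluations? Does the theorem extend to functions of polynomial growth, whose spectrum may consist of the origin alone?

## A Notation and supporting facts

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $X^+$ is the pseudoinverse. Empty determinants equal one. All numerical inequalities are asserted for $N\ge N_0$. In particular, $q\le N^2$, and the number of indices $j$ is at most $(4J)^{2m}\le N^{628m}$.

The density $p$ has mean zero and variance $3$. Its characteristic function $\hat p$ vanishes outside $(-2,2)$.

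For a continuous function $u$ of at most linear growth, the *spectrum* $\operatorname{spec}u$ is the support of its distributional Fourier transform. It is empty only if $u=0$.

**Fact A.1.** Let $\pi$ be a finite complex measure with finite first moment. Put $Tu(x)=\int u(x+z)\,d\pi(z)$, with multiplier $\hat\pi(\omega)=\int e^{\mathrm i\langle\omega,z\rangle}d\pi(z)$. Then $\operatorname{spec}Tu\subseteq\operatorname{spec}u\cap\operatorname{supp}\hat\pi$.

*Proof.* Let $\varphi$ have a smooth, compactly supported Fourier transform. If that support misses $\operatorname{spec}u$, then $u*\varphi=0$. If it misses $\operatorname{supp}\hat\pi$, then $T\varphi=0$. In both cases $(Tu)*\varphi=0$ by Fubini's theorem. ∎

**Fact A.2** (Bernstein's inequality; Nikol'skii, 1975). If $u$ has spectrum in the ball of radius $\rho$ about the origin, then $\|\partial_yu\|_{L^s}\le\rho\|y\|\,\|u\|_{L^s}$ for $s\in\{1,\infty\}$.

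**Fact A.3** (Koteljanskii's inequality; Horn and Johnson, 2013). If $X$ is positive definite, then $S\mapsto\log\det X_{S,S}$ is submodular.

**Fact A.4** (Awerbuch and Kleinberg, 2008). Given a finite subset of a $D$-dimensional real vector space, one can find in polynomial time a *spanner*: at most $D$ members such that every member is a linear combination of them with coefficients in $[-2,2]$.

## B Proofs

### B.1 Proof of Proposition 2.2

Take a rooted tree decomposition with at most $d$ bags, each of size at most $m$. Every clique lies in a bag, so we can group the terms by bag. Let $A_t$ consist of the rows of $U$ indexed by bag $t$, padded with zero rows.

Build a binary tree recursively. At each bag, start with its own term and merge in the trees of its children one at a time. Every node $S$ then consists of one bag and some of its full child subtrees. Any variable used by both $S$ and $S^c$ belongs to that bag.

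Since the rows of $U$ are independent, $E_S\cap E_{S^c}$ is spanned by these at most $m$ shared rows. If the rows are orthonormal, only the shared rows contribute to $A_SA_{S^c}^\top$. ∎

### B.2 Proof of Lemma 4.1

**The spectrum of $f$.** Let $\omega\notin\Sigma$. For each $t$, choose $v_t\in\ker A_t$ with $\langle\omega,v_t\rangle=1$. Then $\Delta_{v_1}\cdots\Delta_{v_K}f=0$. The multiplier of this operator is smooth and nonzero at $\omega$. Hence $\operatorname{spec}f\subseteq\Sigma$.

The map $f\mapsto f_j$ has multiplier $\prod_i\hat p\big((N^{-7}JQ^\top\omega-j)_i\big)$. Fact A.1 gives $\operatorname{spec}f_j\subseteq\Sigma_j$.

**The random projection.** Put $k=2m$. A $k\times k$ standard Gaussian matrix has least singular value at most $s$ with probability at most $k^{3/2}s$. Indeed, some column must then be within $\sqrt k\,s$ of the span of the others, and each such distance is distributed as $|\mathcal N(0,1)|$.

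Apply this with $s=\sqrt kN^{-6}$ to the restriction of $Q^\top$ to each $E_{\{t,t'\}}$, adding independent columns if its dimension is below $k$. A union bound shows that, except with probability $K^2k^2N^{-6}\le4N^{-2}$,
$$\|\omega-\omega'\|\le N^6\|Q^\top(\omega-\omega')\|_\infty\qquad\text{for all }\omega,\omega'\in\Sigma. \tag{3}$$
By Markov's inequality, $\|Q\|_F\le N^2$ except with probability $2N^{-2}$. Fix a $Q$ with both properties. Then $\mathbb E\|QY\|^2\le3N^4$, so $\mathbb E\|QY\|\le2N^2$.

Since $N^{-7}J=4N^{306}$, (3) gives $\operatorname{diam}\Sigma_j\le\delta$. Taking $\omega'=0$ gives $\|\omega\|\le2N^{13}$ on $\Sigma_j$.

**Part (a).** For every positive integer $L$, the density of $Y_0/L$ is
$$Lp(Lt)=p(t)\,L\Big|\frac1L\sum_{s=0}^{L-1}e^{\mathrm ist}\Big|^4=p(t)\sum_{|\nu|\le2L-2}c^{(L)}_\nu e^{-\mathrm i\nu t}. \tag{4}$$
Here $c^{(L)}_\nu=L\Pr(s_1+s_2-s_3-s_4=\nu)$ for independent $s_i$ uniform on $\{0,\dots,L-1\}$. Thus $c^{(L)}_\nu\in[0,1]$.

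Use (4) in each coordinate with $L=J$, and put $c_j=\prod_ic^{(J)}_{j_i}$. We obtain
$$\sum_jc_jf_j(x)=\mathbb Ef(x+N^{-7}QY).$$
The right side is $1$-Lipschitz and within $2N^{-5}$ of $f$.

**Accuracy and cost.** Each estimated quantity is the mean of a noisy evaluation multiplied by a number of modulus one. Its second moment is $N^{O(1)}$, because $|f(x)|\le\|x\|$ and $p$ has finite variance. There are $N^{O(m)}$ such quantities, and $1/\theta\le N^{O(m)}$. By Chebyshev's inequality, $N^{O(m)}$ samples make all estimates accurate except with probability $N^{-2}$. The other steps also cost $N^{O(m)}$.

**Part (b).** If $\|j\|_\infty\le1$, then $0\in\Sigma_j$, and the claim follows from the diameter bound.

For any other heavy $j$, we have $|f_j(\xi)|\ge0.49\,\theta$, so $\Sigma_j\ne\emptyset$. Fix $i$ and consider $\psi_\nu$ for all integers $\nu$. By Fact A.1, $\psi_\nu=0$ unless $|\omega_i/\delta-\nu|\le2$ for some $\omega\in\Sigma_j$. At most six integers qualify, and all have $|\nu|\le J$. By (4),
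$$|f_j(\xi)|=\lim_{L\to\infty}\big|\mathbb Ef_j\big(\xi+Y_0e_i/(L\delta)\big)\big|\le\sum_\nu|\psi_\nu|.$$
Some $|\psi_\nu|$ therefore exceeds $\theta/20$, so the selected $\nu$ has $\psi_\nu\ne0$. It follows that $|(\hat\omega_j)_i-\omega_i|\le3\delta$ for every $\omega\in\Sigma_j$. Thus $\|\hat\omega_j-\omega\|\le3\sqrt d\,\delta\le N^{-299}$.

**Part (c).** Let $\|j\|_\infty\ge2$. Then $\mathbb Ee^{-\mathrm i\langle j,Y\rangle}=0$, so we may subtract $f(x)$ from the value of $f$ in the definition of $f_j(x)$. This gives $|f_j|\le4N^{306}\cdot2N^2\le H$.

Suppose $|f_j(x)|>2^{1-q}H$ at some $x$ with $\|x\|\le N^{108}$. Pick $\omega\in\Sigma_j$ and put $\phi=e^{-\mathrm i\langle\omega,\cdot\rangle}f_j$. Its spectrum lies in the ball of radius $\delta$. For $y\in[-N^{200},N^{200}]^d$, Fact A.2 gives
$$\|\Delta_y^q\phi\|_\infty\le(\delta\|y\|)^qH\le2^{-q}H.$$
Expanding the difference, we get
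$$|f_j(x)|\le2^q\max_{\ell\in[q]}|f_j(x+\ell y)|+2^{-q}H.$$
So for every such $y$, some $\ell$ has $|f_j(x+\ell y)|\ge\theta$.

For random $\ell$ and $y$ as in step 2, the total variation distance between $x+\ell y$ and $\ell y$ is at most $\|x\|_1N^{-200}\le1/(2q)$. Each test point therefore has $|f_j|\ge\theta$ with probability at least $1/(2q)$. Given accurate estimates, one such point makes $j$ heavy. All test points miss with probability at most $e^{-N^2/2}$, and the sum of this bound over $j$ is below $N^{-2}$.

The failure probabilities total at most $8N^{-2}$. ∎

### B.3 Proof of Lemma 4.2

For a column $N^{-14}\hat\omega_j$ of $W$, let the corresponding column of $\bar W$ be $N^{-14}\omega$ for some $\omega\in\Sigma_j$. Keep the padding columns zero. By Lemma 4.1(b), all columns have norm at most one, and corresponding columns differ by at most $N^{-313}$. This proves (a).

For (b), put $\gamma=N^{-7}/B$ and
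$$\kappa(t)=\frac{\sin2t}{\pi t}\Big(\frac{\sin(t/q)}{t/q}\Big)^q.$$
The Fourier transform of $\kappa$ is $\mathbf 1_{[-2,2]}$ convolved with the law of an average of $q$ uniform variables on $[-1,1]$. It equals one on $[-1,1]$ and vanishes outside $[-3,3]$. Direct integration and Fact A.2 give
$$\|\kappa\|_1\le2+\ln q\le N,\qquad \int_{|t|>2q}|\kappa|\le2^{-q},\qquad \|\kappa'\|_1\le3N.$$
Define $L_au(x)=\int\kappa(t)\,u(x+ta/\gamma)\,dt$, and define $L_b$ likewise. Put $T=\Delta_a\Delta_b(1-L_a)(1-L_b)$. These operators commute, so
$$\Delta_a\Delta_bF=TF+\Delta_aL_a(\Delta_bF)+\Delta_bL_b\big((1-L_a)\Delta_aF\big). \tag{5}$$

**The last two terms.** We have $\Delta_aL_au(x)=\int(\kappa(t-\gamma)-\kappa(t))\,u(x+ta/\gamma)\,dt$. Hence $\|\Delta_aL_au\|_\infty\le3\gamma N\|u\|_\infty$, and the same holds for $b$. Since $F$ is $1$-Lipschitz, the last two terms of (5) total at most $3\gamma N(N+2)B\le4N^{-5}$.

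**Heavy pieces.** If $j$ is heavy, the spanner property gives
$$|\langle\hat\omega_j,a\rangle\langle\hat\omega_j,b\rangle|\le2N^{28}\sum_l|\langle w_l,a\rangle\langle w_l,b\rangle|\le2N^{-15}B^{-2}\le\gamma^2/9.$$
One factor on the left is at most $\gamma/3$, say the first. By Lemma 4.1(b),
$$|\langle\omega,a\rangle|\le\gamma/3+N^{-299}B\le2\gamma/3\qquad\text{for all }\omega\in\Sigma_j.$$
The multiplier of $1-L_a$ is supported in $\{|\langle\omega,a\rangle|\ge\gamma\}$. Fact A.1 gives $(1-L_a)f_j=0$, and so $Tf_j=0$.

**Light pieces.** The value $Tf_j(x)$ is the integral of $f_j$ against a signed measure of total variation at most $4(1+N)^2\le5N^2$. Outside the ball about the origin of radius
$$3B+4qB/\gamma\le N^{10}B^2\le N^{108},$$
this measure has total variation at most $8(1+N)2^{-q}\le9N2^{-q}$. If $j$ is light, Lemma 4.1(c) gives
$$|Tf_j(x)|\le(10N^2+9N)2^{-q}H\le N^{312-1000m}.$$
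Summing over $j$ yields $|TF(x)|\le N^{-60}$.

Replacing $F$ by $f$ changes the left side of (5) by at most $8N^{-5}$. Thus $|\Delta_a\Delta_bf(x)|\le12N^{-5}+N^{-60}\le N^{-4}$. ∎

### B.4 Proof of Lemma 4.3

The matrix $G$ equals $W^\top W/\sigma$ in setting I. In setting II it is the orthogonal projector onto the row space of $W_1$. The norm bounds follow from $\|W\|\le N$ and the choice of $\sigma$.

**Setting I.** First use $W$ before its last column is replaced. Let $\mathcal Z$ be the span of the $z_i$. By Lemma 4.2(b) with $B=1$,
$$|\Delta_a\Delta_bf(x)|\le N^{-4}\qquad\text{if }a\in\mathcal Z\text{ and }\|x\|,\|a\|,\|b\|\le1. \tag{6}$$

Let $e(s)$ be $f(sz_i)$ minus its affine interpolant at $s=\pm1$. Let $|e|$ attain its maximum on $[-1,1]$ at $s_0$. The second difference centered at $s_0$ with step $1-|s_0|$ involves an endpoint, where $e$ vanishes. So (6) gives $2|e(s_0)|\le|e(s_0)|+N^{-4}$. Therefore $|e|\le N^{-4}$, and $|f(sz_i)-sv_i|\le3N^{-4}$ for $|s|\le1$.

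Write a point of the unit ball as $x_1+x_0$, with $x_1\perp\mathcal Z$ and $x_0=\sum_is_iz_i$. Add the vectors $s_iz_i$ to $x_1$ one at a time. By (6) with $x=0$, each increment of $f$ is within $N^{-4}$ of $f(s_iz_i)$. Hence
$$|f(x_1+x_0)-f(x_1)-\langle v,x_0\rangle|\le4N^{-3}.$$
Take $x_1+x_0$ to be a maximizer. The point $x_1+\|x_0\|u$ then lies in the ball and has value at least $f^*-8N^{-3}$.

We can write $x_1=W\beta$ with $\|\beta\|\le1/\sigma$ and $\beta_M=0$. So $\alpha^*=\sigma(\beta+\|x_0\|e_M)$ proves (a).

Now replace the last column of both $W$ and $\bar W$ by $u$, and put $\bar G=\bar W^\top\bar W/\sigma$. Then $\|G-\bar G\|\le2N^{-265}$.

**Setting II.** The function $f$ is invariant along $E^\perp$, so it has a maximizer $x^*\in E$ with $\|x^*\|\le1$. For a unit vector $z\in E$ and $a=3z$, Assumption 2.6 gives
$$\Delta_a\Delta_af(x^*-a)\le-2\mu\le-2/N.$$
Lemma 4.2(b) with $B=4$ forces $\max_l\langle w_l,a\rangle^2>N^{-45}/16$. By Lemma 4.2(a), $\|\bar W^\top z\|\ge N^{-24}$. Thus $\bar W$ has column space $E$, and its nonzero singular values are at least $N^{-24}$.

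By Weyl's inequality, each singular value of $W$ is either above $\sigma$ or at most $N^{-312}$. Hence $\|W_1-\bar W\|\le2N^{-312}$.

Put $\alpha^*=W^\top x^*\in[-1,1]^M$. Then $V\alpha^*$ is the projection of $x^*$ onto the column space of $W_1$. Since $x^*=\bar W\beta$ with $\|\beta\|\le N^{24}$, we have $\|V\alpha^*-x^*\|\le2N^{-288}$. This proves (a).

Let $\bar G$ be the orthogonal projector onto the row space of $\bar W$. The matrix
$$G(\mathrm{Id}-\bar G)=W_1^+(W_1-\bar W)(\mathrm{Id}-\bar G)$$
has norm at most $2N^{-266}$. The same argument bounds $\bar G(\mathrm{Id}-G)$. Since $G-\bar G=G(\mathrm{Id}-\bar G)-(\mathrm{Id}-G)\bar G$, we get $\|G-\bar G\|\le4N^{-266}$.

Let $\bar W_Z$ denote the columns indexed by $Z$. We claim that
$$\operatorname{rank}\bar G_{Z,Z^c}\le\dim(\operatorname{col}\bar W_Z\cap\operatorname{col}\bar W_{Z^c}). \tag{7}$$
Take $\beta$ supported on $Z^c$ and put $\eta=\bar G\beta$. Then $\bar W\eta=\bar W\beta$, so $\bar W_Z\eta_Z=\bar W_{Z^c}(\beta-\eta)_{Z^c}$ lies in the intersection. Also $\eta_Z$ lies in the row space of $\bar W_Z$, on which $\bar W_Z$ is injective. So $\bar W_Z$ maps the range of $\bar G_{Z,Z^c}$ injectively into the intersection, which proves (7).

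**Balanced sets.** Assign each index $l$ to a term $t$ with $\bar w_l\in E_{\{t\}}$. Assign the last index arbitrarily. In the tree of Definition 2.1, take a lowest node whose assigned indices have $y$-weight at least $1/3$.

If this node is internal, let $Z$ consist of all its indices. If it is a leaf, add its indices to $Z$ one at a time until the weight reaches $1/3$. In both cases $y(Z)\in[1/3,2/3]$.

For an internal node, Definition 2.1 bounds the rank of $\bar G_{Z,Z^c}$ by $m$, through (7) in setting II. For a leaf, the same bound holds because the columns in $Z$ span at most $m$ dimensions. In setting I these statements exclude the index of $u$, which adds at most one to the rank. ∎

### B.5 Proof of Lemma 4.4

**Properties of $\lambda$.** Since $G$ is symmetric, $\lambda(S,T)=\lambda(T,S)\ge0$. For fixed $T$, the values $\lambda(S,T)$ are logarithms of principal minors of one matrix that dominates the identity. So $\lambda(\cdot,T)$ is nondecreasing, and it is submodular by Fact A.3.

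The function $S\mapsto\lambda(S)$ is also submodular. To see this, consider the linearly independent vectors
$$(e_l,0)\quad\text{and}\quad(N^{250}Ge_l,e_l)\quad\text{in }\mathbb R^{2M},\qquad l\in[M].$$
Take those with $l\in S$, and project the second family off the first. This shows that their Gram determinant is $\det(\mathrm{Id}+N^{500}G_{S^c,S}^\top G_{S^c,S})=N^{\lambda(S)}$. Now apply Fact A.3.

Each singular value of $G_{S,S^c}$ contributes at most $\log_N(1+N^{596})\le597$ to $\lambda(S)$. In particular, $\lambda(\{l\})\le\Lambda$.

**Every output of Cut has $\lambda(Z)\le\Lambda$.** No arc leaves $Z$. So $G_{Z,Z^c}$ is within Frobenius distance $M\tau=N^{-250}$ of a matrix of rank at most $m+1$. Its first $m+1$ singular values contribute at most $597(m+1)$. The squares of the others sum to at most $N^{-500}$, so they contribute at most one.

**Cut succeeds if all entries of $y$ are at most $1/3$.** Take $Z$ from Lemma 4.3(b). Choose $I\subseteq Z$ and $I'\subseteq Z^c$ of equal size, possibly empty, to maximize $|\det G_{I,I'}|\,\tau^{-|I|}$. The maximum is at least one, so $G_{I,I'}$ is invertible.

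By Cramer's rule and maximality, the entries of $G_{I,I'}^{-1}$ have modulus at most $1/\tau$. All singular values of $G_{I,I'}$ are therefore at least $\tau/M>\|G-\bar G\|$. Hence $\bar G_{I,I'}$ is invertible and $|I|\le m+1$. This pair is among those that Cut considers.

Let $l\in Z$ and $l'\in Z^c$. If $l\in I$ or $l'\in I'$, then $R_{ll'}=0$. Otherwise
$$|R_{ll'}|=\frac{|\det G_{I\cup\{l\},I'\cup\{l'\}}|}{|\det G_{I,I'}|}\le\tau.$$
So no arc leaves $Z$. Every strongly connected component lies inside $Z$ or inside $Z^c$, and thus has weight at most $2/3$. The first initial union of weight at least $1/6$ has weight at most $5/6$.

**Every node has $\lambda(S)\le7\Lambda$.** At the root, $\lambda=0$. If $\lambda(S)\le6\Lambda$, symmetry and submodularity give $\lambda(S\setminus\{l\})\le\lambda(S)+\lambda(\{l\})\le7\Lambda$.

Suppose $\lambda(S)>6\Lambda$. The vector $y$ of Algorithm 2 is a probability vector. Submodularity of $\lambda(\cdot,S)$ and monotonicity in the second argument give
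$$\lambda(S)\,y(T)\le\lambda(T,S)\le\lambda(T)\qquad\text{for }T\subseteq S^c. \tag{8}$$
In particular, every entry of $y$ is below $1/6$, so Cut returns a set $Z$. By (8),
$$\lambda(S\cup Z)=\lambda(S^c\cap Z^c)\ge\lambda(S)/6>\Lambda\ge\lambda(Z).$$
Consequently,
$$\lambda(S\cap Z)\le\lambda(S)+\lambda(Z)-\lambda(S\cup Z)<\lambda(S).$$
The same holds with $Z^c$ in place of $Z$. Neither child equals $S$, so both are nonempty, and both satisfy the bound.

Each singular value above $N^{-200}$ contributes more than $100$ to $\lambda(S)$. There are thus at most $7\Lambda/100=42(m+1)$ of them. The algorithm makes $M-1$ splits, each of cost $M^{O(m)}$. ∎

### B.6 Proof of Lemma 4.5

By Lemma 4.4, $r\le42(m+1)$ at every node. The numbers of cells and contexts are therefore $N^{O(m)}$. The same bound follows for the list sizes and the total cost.

Put $\Psi(\alpha)=\alpha^\top G\alpha$. Say that a list at $S$ has *loss* $e$ if, for every $\alpha\in[-1,1]^M$, it contains a $\beta$ with
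$$\Phi(\beta,\alpha_{S^c})\ge\Phi(\alpha)-e,\qquad\Psi(\beta,\alpha_{S^c})\le\Psi(\alpha)+\sigma e.$$
The function $\Phi$ is $N^{47}$-Lipschitz, and $\Psi$ is $2N^{49}$-Lipschitz on the cube. So each leaf list has loss at most $N^{-4}$. Replacing the coordinates of the two children in turn shows that the loss of the candidate list is at most the sum of their losses.

There are fewer than $2N^2$ nodes. It remains to show that discarding candidates adds at most $4N^{-4}$ to the loss.

Fix a candidate $\beta$ and a vector $\eta\in[-1,1]^{S^c}$. Round each coordinate of $P'\eta$ toward zero to obtain $c\in h\mathbb Z^r$, and put $\chi=P'^\top c$. Let $\beta'$ be the candidate kept for the cell of $\beta$ and the context $\chi$. Decompose orthogonally:
$$\beta'-\beta=a_0+a_1,\qquad\eta-\chi=b_0+b_1,$$
where $a_0$ and $b_0$ are the projections onto $\ker P$ and $\ker P'$. Then $\|a_0\|,\|b_0\|\le2N$ and $\|a_1\|,\|b_1\|\le Nh$. By the choice of $P$ and $P'$,
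$$\|G_{S^c,S}\,a_0\|\le2N^{-199},\qquad\|G_{S,S^c}\,b_0\|\le2N^{-199}. \tag{9}$$

Extend these vectors by zeros to $\mathbb R^M$. Put $x=V(\beta,\chi)$, $a=Va_0$ and $b=Vb_0$. All three have norm at most $N^{49}$. Since $G=W^\top V$, (9) bounds $|\langle w_l,a\rangle|$ for $l\notin S$ and $|\langle w_l,b\rangle|$ for $l\in S$. For every $l$, therefore,
$$|\langle w_l,a\rangle\langle w_l,b\rangle|\le2N^{-150}\le N^{-143}.$$
This also holds for the original last column, which is zero.

Lemma 4.2(b) applies with $B=N^{49}$. Restoring $a_1$ and $b_1$ changes the mixed difference by at most $4N^{48}h$. Hence
$$\big|\Phi(\beta',\eta)-\Phi(\beta,\eta)-\Phi(\beta',\chi)+\Phi(\beta,\chi)\big|\le2N^{-4}.$$
The selection rule gives $\Phi(\beta',\chi)\ge\Phi(\beta,\chi)-2N^{-4}$. Thus $\Phi(\beta',\eta)\ge\Phi(\beta,\eta)-4N^{-4}$.

Finally, $\beta$ and $\beta'$ lie in the same cell, so
$$\Psi(\beta',\eta)-\Psi(\beta,\eta)\le h+2(a_0+a_1)^\top G_{S,S^c}\,\eta\le h+4N^{-198}+2N^{50}h\le\sigma N^{-4}.$$
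This completes the proof. ∎

### B.7 Proof of Theorem 4.6

The lemmas bound the cost by $N^{Cm}$ for an absolute constant $C$. A run that fails or exceeds this cost is stopped and returns the origin.

Algorithms 2 and 3 make $N^{O(m)}$ estimates of accuracy $N^{-4}$. By Chebyshev's inequality, $N^{O(m)}$ repetitions make all of them accurate except with probability $N^{-2}$. Together with Lemma 4.1, the failure probability is at most $9N^{-2}\le1/N$.

Apply Lemma 4.5 to the vector $\alpha^*$ of Lemma 4.3(a). The root list contains an $\alpha'$ with
$$f(V\alpha')\ge f^*-8N^{-3}-8N^{-2}.$$
In setting II, this point is feasible. In setting I,
$$\|V\alpha'\|^2=\Psi(\alpha')/\sigma\le\|V\alpha^*\|^2+8N^{-2}\le1+8N^{-2},$$
so projecting onto the ball loses at most $4N^{-2}$. The final selection loses at most $2N^{-4}$. The total regret is below $1/N$.

For the last assertion, use Proposition 2.2 and take $N=\max\{N_0,d,\lceil1/\varepsilon\rceil\}$. ∎

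### B.8 Proof of Corollary 4.7

We may assume $C\ge8$. Put $c=1/(2C)$. For each $m'\le\min\{d,\log_2n\}$, run the method with parameters $m'$ and $\lfloor n^{c/m'}\rfloor$, stopping after cost $\sqrt n$. Evaluate each returned point $\lceil\sqrt n\rceil$ times, and output the point with the best average. The total cost is at most $n$.

Theorem 4.6 applies to the run with $m'=m$. By Chebyshev's inequality, all final averages are accurate to within $n^{-1/8}$, except with probability $O(n^{-1/4}\log n)$. Both quantities are $O(n^{-c/m})$. ∎

### B.9 Proof of Proposition 4.8

For (a) and (b), use noiseless evaluations and a random nonnegative $f$. An algorithm behaves as it does on the zero function until it meets a point where $f>0$. If each admissible point has $\Pr(f>0)\le s$, then $n$ evaluations lead to an output of positive value with probability at most $(n+1)s$.

(a) Let $A_1$ select the first $m$ coordinates. The ball of radius $1/2$ in $\mathbb R^m$ contains a $4\varepsilon$-separated set of at least $(8\varepsilon)^{-m}$ points. Draw $z$ uniformly from this set, and put $f(x)=(2\varepsilon-\|A_1x-z\|)_+$. These functions are positive on disjoint sets, so $s\le(8\varepsilon)^m$. They belong to both settings, with $\mu=2\varepsilon$ in setting II.

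(b) Put $f(x)=(\langle a,x\rangle-\tfrac12)_+$, with $a$ uniform on the unit sphere. The spherical cap bound gives $s\le e^{-d/(8\rho^2)}$.

(c) Let $L$ be the Laplacian of a graph on $d$ vertices whose maximum cut has size $k$. Put $A=(L+\mathrm{Id})^{1/2}$. The rows of $A$ are independent, so $\|Ax\|_1$ has linear width at most $1$. Its maximum on the unit ball is
$$\max_{y\in\{\pm1\}^d}\|Ay\|=\sqrt{4k+d}.$$
Next write $L=\sum_i\lambda_iu_iu_i^\top$ with orthonormal $u_i$. The function $\sum_i\lambda_i\min\{\langle u_i,x\rangle^2,d\}$ has Euclidean width at most $1$. It equals $x^\top Lx$ on $[-1,1]^d$, where its maximum is $4k$.

Both functions have polynomial Lipschitz constants. After rescaling, either maximum, computed to inverse-polynomial accuracy, determines $k$. ∎
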